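\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,bm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\bb{\bm{b}}\def\bu{\bm{u}}\def\bX{\bm{X}}\def\by{\bm{y}}\def\bI{\bm{I}}
\def\bJ{\bm{J}}\def\bC{\bm{C}}\def\bbeta{\bm{\beta}}\def\bSigma{\bm{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\ssum}{\mathop{{\sum}^{*}}}
\newcommand{\dconv}{\overset{d}{\to}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{High-Dimensional Single-Index Models:\\ Fisher Information and Efficient Inference}
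\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study develops an efficiency theory for single-index models with Gaussian covariates whose dimension is proportional to the sample size. The coefficient vector is then a nuisance parameter that cannot be estimated consistently. We prove that the likelihood integrated over this vector is locally asymptotically normal under every square-integrable perturbation of the link and the noise law. Its Fisher information equals that of a scalar errors-in-variables model plus an explicit positive term of rank one. No convexity is needed: the theorem holds for almost every dimension ratio, and for every ratio in linear, logistic, probit and Poisson regression. It yields efficient estimators of parametric links, optimal goodness-of-link tests, and closed-form semiparametric variance bounds. An unknown link leaves the bound for a small coefficient unchanged, but strictly raises it for a coefficient of constant order.
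\end{abstract}

\maketitle

\section{Introduction}

Let $(\bX_i,y_i)$, $i=1,\dots,n$, be independent, where $\bX_i\sim\mN_p(\bm 0,\bSigma)$ with a known nonsingular $\bSigma$ and $y_i$ lies in a standard Borel space $\mathcal Y$. We study the single-index model
\begin{align}\label{eq:model}
y_i\mid\bX_i\sim w(\bbeta^\top\bX_i,y)\,\lambda(dy),\qquad \bbeta^\top\bSigma\bbeta=1,
\end{align}
where $\bbeta\in\R^p$ is deterministic and unknown and $\lambda$ is a $\sigma$-finite measure. We call the conditional density $w$ the \textit{channel}. It contains the link $g(z)=\int y\,w(z,y)\lambda(dy)$, the signal strength and the noise law. Examples are:
\begin{itemize}
\item \textit{Regression with additive noise}: $y_i=g(\bbeta^\top\bX_i)+\varepsilon_i$.
\item \textit{Count data}: $y_i\mid\bX_i\sim\mathrm{Pois}(g(\bbeta^\top\bX_i))$.
\item \textit{Binary data}: $y_i\mid\bX_i\sim\mathrm{Bern}(g(\bbeta^\top\bX_i))$, with $g(z)=1/(1+e^{-\gamma z})$ for logistic regression of signal strength $\gamma$.
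\end{itemize}
We work in the regime
\begin{align}\label{eq:regime}
n,p\to\infty,\qquad p/n\to\kappa\in(0,\infty).
\end{align}

\citet{SUI} observed that in this regime an estimated index behaves like the true index plus a Gaussian error. Assuming these errors to be independent, they estimated the link by deconvolution and used it to refit $\bbeta$. They then compared the efficiency of several estimators, mainly numerically. In fixed dimension such comparisons are settled by an information bound \citep{KS,BKRW}. That theory localizes around the true $\bbeta$, which is impossible under \eqref{eq:regime}. This leaves three questions:
\textit{\begin{enumerate}
\item How much information about the channel do the data carry, and is it the information of an errors-in-variables model?
\item Which estimators and specification tests extract all of it?
\item What does an unknown link cost in inference on a coefficient?
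\end{enumerate}}

We obtain the following answers.
\begin{itemize}
\item[-] \textit{Fisher information}: The integrated likelihood is locally asymptotically normal (LAN) in every direction, with the explicit information \eqref{eq:info}. The errors-in-variables model gives the right answer up to a correction of rank one (Theorem \ref{thm:lan}).
\item[-] \textit{Efficient inference}: For parametric channels we identify the local asymptotic minimax risk over all estimators. We attain it from any invariant root-$n$ pilot, and we give goodness-of-link tests with optimal local power (Corollary \ref{cor:param}).
\item[-] \textit{Cost of an unknown link}: We characterize the functionals of the channel that have a finite efficiency bound and compute that bound. We also compute the bound for a coefficient of any size (Theorem \ref{thm:semi}).
\end{itemize}

The main technical result is a central limit theorem for the empirical process of the indices under the posterior (Theorem \ref{thm:master}). It requires neither log-concavity nor a weak signal nor the success of an algorithm.

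\subsection{Errors in Variables in High Dimensions}
Fix $r\in[0,1]$ and let $V,U$ be independent standard normal variables. The \textit{scalar model} is
\[
Z=\sqrt r\,V+\sqrt{1-r}\,U,\qquad y\mid V,U\sim w(Z,\cdot),
\]
in which only $(V,y)$ is observed. We write $\sE_r$ for its expectation. For $r>0$, $V/\sqrt r$ equals $Z$ plus an independent $\mN(0,(1-r)/r)$ error. This is the model of \citet{SUI} for a pilot estimator whose squared correlation with $\bbeta$ is $r$. Define
\begin{gather}
f_r(y\mid v)=\E\,w(\sqrt r\,v+\sqrt{1-r}\,U,y),\qquad \Psi(r)=\sE_r\log f_r(y\mid V),\notag\\
\Phi(r)=\Psi(r)+\frac\kappa2\{r+\log(1-r)\}.\label{eq:Phi}
\end{gather}
The maximizer $q$ of $\Phi$ is the Bayes-optimal overlap of \citet{BKMMZ}.

\subsection{Related Works}
Inference under \eqref{eq:regime} has mostly been developed one estimator at a time. Examples are the logistic MLE \citep{SC,ZSC}, regularized M-estimators \citep{Bellec,Louart}, and estimators of the signal strength \citep{Dicker,SLOE,CLM}. For the linear model, \citet{DE} analyze a Gaussian random-effects likelihood, which is explicit, and \citet{Lu} obtains optimal rates for linear functionals. We know of no earlier LAN theorem for a general nonlinear channel. The use of an invariant likelihood to remove a growing nuisance parameter follows \citet{Moreira} and \citet{OMH}. The question of when LAN survives a loss of information goes back to \citet{LY88}.

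\citet{BKMMZ} determine the integrated log-likelihood up to $o(n)$. This is the only high-dimensional result that our theorems use; LAN requires differences of this quantity up to $o_p(1)$. Our interpolation is the cavity interpolation of \citet{Talagrand}. The plan of first localizing the overlap and then closing cavity equations was used by \citet{EKJ} for the spiked Wigner model. Their localization rests on a Guerra-type bound, which we replace by an argument about estimators. Monotone information increments were exploited by \citet{RP}.

\subsection{Notation}
We write $\sE=\sE_q$ and $\bar s=\sE[s(Z,y)\mid V,y]$. The law of $(Z,y)$ does not depend on $r$. The design matrix is $\bX$ and the response vector is $\by$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

\subsection{Organization}
Section \ref{sec:method} describes the procedure and Section \ref{sec:main} states the results. Section \ref{sec:ex} works out two examples. Section \ref{sec:outline} outlines the argument and Section \ref{sec:disc} discusses its limits. All proofs are in the Appendix.

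\section{Statistical Inference Procedure}\label{sec:method}
Consider a family $\{w_\theta\}$ indexed by an open subset of $\R^m$. The procedure has three steps: (i) integrate $\bbeta$ out of the likelihood, (ii) improve a pilot estimator of $\theta$ by one Newton step, and (iii) test the link with the result.

\subsection{Integrated Likelihood}
Let $\pi$ be the law of $\bSigma^{-1/2}\bu$ for $\bu$ uniform on the unit sphere, and set
\[
\mL_n(w)=\int\prod_{i=1}^n w(\bb^\top\bX_i,y_i)\,\pi(d\bb).
\]
We write $\langle\cdot\rangle$ for the average over $\bb$ under the corresponding posterior. A statistic is \textit{invariant} if it is a function of $(\bX\bSigma^{-1}\bX^\top,\by)$. The law of an invariant statistic does not depend on $\bbeta$, and $\mL_n(w)$ is invariant. Hence $\pi$ expresses no assumption about $\bbeta$.

\subsection{Parameter Estimation}
Let $\tilde\theta$ be an invariant root-$n$ consistent pilot, rounded to $n^{-1/2}\mathbb Z^m$. Moments provide such pilots \citep{Dicker,CLM}. For example, if $y$ is bounded, the average of $y_iy_j\bX_i^\top\bSigma^{-1}\bX_j$ over $i\ne j$ has mean $(\sE[yZ])^2$ and variance $O(1/n)$. This gives a pilot for the logistic signal strength $\gamma>0$.

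Put $\Lambda(h)=\log\{\mL_n(w_{\tilde\theta+h/\sqrt n})/\mL_n(w_{\tilde\theta})\}$ and let $e_1,\dots,e_m$ be the standard basis. Following Le Cam's construction \citep[Chapter 6]{LY}, define
\begin{gather*}
\hat J_{jk}=\Lambda(e_j)+\Lambda(e_k)-\Lambda(e_j+e_k),\qquad \hat S_j=\Lambda(e_j)+\hat J_{jj}/2,\\
\hat\theta=\tilde\theta+n^{-1/2}\hat{\bJ}^{-1}\hat S.
\end{gather*}

\subsection{Link Testing}
Let $\theta=(\gamma,\delta)$, where $\delta\in\R^d$ measures a departure from the null family $\{w_{(\gamma,0)}\}$, as in \citet{Pregibon} and \citet{Stukel}. Take $\tilde\theta=(\tilde\gamma,0)$ and reject $\delta=0$ when
\[
T_n=n\,\hat\delta^\top\{(\hat{\bJ}^{-1})_{\delta\delta}\}^{-1}\hat\delta
\]
exceeds the $(1-\alpha)$-quantile of $\chi^2_d$.

\begin{remark}[Computation]\rm
Each $e^{\Lambda(h)}$ is a posterior mean of a uniformly integrable likelihood ratio. Any diverging number of posterior draws therefore evaluates it up to $o_p(1)$. If $w_{\tilde\theta}$ is logistic, approximate draws take polynomial time. Replace $\pi$ by $\mN(\bm0,\bSigma^{-1}/p)$ and sample the resulting log-concave posterior \citep{LV}. Keep a draw if $\|\bSigma^{1/2}\bb\|$ is within $n^{-3}$ of one, and normalize it, which changes the log-likelihood by $o_p(1)$. The ratio of the Gaussian to the spherical integrated likelihood has mean one, so the acceptance rate exceeds $n^{-3}$ with probability tending to one. We make no computational claim for general channels.
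\end{remark}

\section{Main Theoretical Results}\label{sec:main}

\begin{assumption}[Smooth channel]\label{as:smooth}
The channel $w$ is positive and bounded, and $\ell=\log w$ is infinitely differentiable in $z$. There is $M:\mathcal Y\to[1,\infty)$ such that $M(y)$ has all moments and $|\partial_z^j\ell(z,y)|\le C_je^{C_j|z|}M(y)^{C_j}$ for each $j\ge0$.
\end{assumption}
This covers logistic, probit, complementary log-log and Poisson regression. It also covers Gaussian or Student noise added to any smooth link whose derivatives grow at most exponentially.

\begin{assumption}[Informative response]\label{as:info}
$\sE[Z\mid y]$ is not almost surely zero.
\end{assumption}
For a square-integrable response, every nonconstant monotone link satisfies this, since $\sE[yZ]\neq0$. Monotonicity itself is not needed.

\begin{assumption}[Noncritical ratio]\label{as:crit}
The function $\Phi$ has a unique maximizer $q$ on $[0,1)$, and $\Phi''(q)<0$.
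\end{assumption}
This excludes the ratios at which a phase transition occurs. They are rare.

\begin{proposition}\label{prop:crit}
Under Assumptions \ref{as:smooth} and \ref{as:info}, all maximizers of $\Phi$ lie in $(0,1)$, and Assumption \ref{as:crit} holds for Lebesgue-almost every $\kappa$. If $\ell$ is concave in $z$, it holds for every $\kappa>0$.
\end{proposition}

\subsection{Local Asymptotic Normality}
A sequence of channels $w_n$ has \textit{score} $s$ at $w$ if $\sqrt n(\sqrt{w_n}-\sqrt w)\to s\sqrt w/2$ in $L^2(\mN(0,1)\otimes\lambda)$. We impose no smoothness on $w_n$ or $s$. Let
\[
\chi=\frac{\partial}{\partial r}\log f_r(y\mid V)\Big|_{r=q},\qquad D=\frac{\kappa}{2(1-q)^2}-\sE[\chi^2].
\]
Thus $\chi$ is the score of the scalar model for its own noise level. Define
\begin{align}\label{eq:info}
I(s_1,s_2)=\sE[\bar s_1\bar s_2]+\frac{\sE[\bar s_1\chi]\,\sE[\bar s_2\chi]}{D},
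\end{align}
and $S_n(s)=n^{-1/2}\sum_{i=1}^n\langle s(\bb^\top\bX_i,y_i)\rangle$.

\begin{theorem}\label{thm:lan}
Suppose that Assumptions \ref{as:smooth}--\ref{as:crit} hold. Then $D>0$. If $w_n$ has score $s$ at $w$, then under \eqref{eq:model} and \eqref{eq:regime}, for every sequence of vectors $\bbeta$,
\[
\log\frac{\mL_n(w_n)}{\mL_n(w)}=S_n(s)-\frac12I(s,s)+o_p(1),\qquad S_n(s)\dconv\mN(0,I(s,s)).
\]
\end{theorem}
The first term of \eqref{eq:info} is the information in independent errors-in-variables data at the Bayes-optimal noise level. The second term shows that the actual data carry strictly more information whenever $\sE[\bar s\chi]\ne0$.

\subsection{Efficient Estimation and Testing}
\begin{corollary}\label{cor:param}
Let $\{w_\theta\}$ be differentiable in quadratic mean at $\theta_0$, with linearly independent scores $s_1,\dots,s_m$. Let $w_{\theta_0}$ satisfy Assumptions \ref{as:smooth}--\ref{as:crit}. Then $\bJ=(I(s_j,s_k))_{j,k}$ is positive definite, and the following hold with $\theta_n=\theta_0+h/\sqrt n$.
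\begin{enumerate}
\item[(a)] For any estimators $\check\theta_n$, invariant or not, and any symmetric subconvex loss $L$,
\[
\sup_{H\ \mathrm{finite}}\ \liminf_{n}\ \max_{h\in H}\ \sup_{\bbeta}\ \E_{\theta_n,\bbeta}L(\sqrt n(\check\theta_n-\theta_n))\ge\E L(\mN(0,\bJ^{-1})).
\]
\item[(b)] If the invariant pilot is root-$n$ consistent at $\theta_0$, then $\sqrt n(\hat\theta-\theta_n)\dconv\mN(0,\bJ^{-1})$ under $(\theta_n,\bbeta)$, for every $h$ and every sequence $\bbeta$.
\item[(c)] If in addition $\theta_0=(\gamma_0,0)$, then $T_n$ converges to $\chi^2_d$ with noncentrality $h_\delta^\top\{(\bJ^{-1})_{\delta\delta}\}^{-1}h_\delta$. Consider all tests whose level is $\alpha+o(1)$, uniformly in $\bbeta$, for each $h$ with $h_\delta=0$. Among them, the test based on $T_n$ maximizes $\inf_h\liminf_n\inf_{\bbeta}$ of the power, where $h$ ranges over any positive level set of the noncentrality.
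\end{enumerate}
\end{corollary}

\subsection{Efficiency Bounds with an Unknown Link}
Let a real parameter $\vartheta$ have a linear derivative $\dot\vartheta(s)$ on a linear space $\mathcal T$ of scores. Its \textit{efficiency bound} is
\[
\mV=\sup_{s\in\mathcal T\setminus\{0\}}\dot\vartheta(s)^2/I(s,s).
\]
Corollary \ref{cor:param}(a), applied to one-dimensional submodels, shows that no estimator has local asymptotic minimax squared error below $\mV/n$. For a completely unknown channel we use the space $\mathcal T_0$ of bounded $s$ with $\sE[s\mid Z]=0$, which are the scores of the paths $w(1+ts)$.

A coefficient can also be treated as a parameter of a channel. Put $\tau_j^{-2}=(\bSigma^{-1})_{jj}$, $\vartheta=\tau_j\beta_j$ and $x_i=\tau_j(\bSigma^{-1}\bX_i)_j$. Then
\[
\bbeta^\top\bX_i=\vartheta x_i+\sqrt{1-\vartheta^2}\,Z_i',
\]
where $Z_i'$ is a standardized index of $p-1$ Gaussian covariates independent of $x_i$. So the pair $(y_i,x_i)$ follows \eqref{eq:model} with index $Z_i'$. We call its channel the \textit{enlarged channel}. Its function $\Phi$ is \eqref{eq:Phi} with $\Psi(\vartheta^2+(1-\vartheta^2)r)$ in place of $\Psi(r)$.

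\begin{theorem}\label{thm:semi}
Suppose that Assumptions \ref{as:smooth} and \ref{as:info} hold.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:crit}, a functional of the channel has a finite bound over $\mathcal T_0$ if and only if $\dot\vartheta(s)=\sE[a\bar s]$ for some square-integrable $a(V,y)$ with $\sE[a\mid V]=0$. In that case
\begin{align}\label{eq:bound}
\mV=\sE[a^2]-\frac{2(1-q)^2}{\kappa}\,\sE[a\chi]^2.
\end{align}
\item[(b)] Fix $\vartheta=\tau_j\beta_j\in(-1,1)$. Let the enlarged channel satisfy Assumption \ref{as:crit} with maximizer $r$, and put $\varsigma^2=(1-\vartheta^2)(1-r)/r$. When $w$ is unknown, the bound for $\vartheta$ on the scale $\sqrt p$ is
\[
\kappa\mV=(1-\vartheta^2)\varsigma^2+\tfrac12\vartheta^2\varsigma^4.
\]
When $w$ is known, the bound is the same if $\vartheta=0$ and strictly smaller if $\vartheta\ne0$.
\end{enumerate}
\end{theorem}
The coordinates with $\sqrt p\,\tau_j\beta_j=O(1)$, studied by \citet{ZSC} and \citet{SUI}, are local to $\vartheta=0$. For them the bound is $(1-q)/q$ whether or not the link is known. The gap at $\vartheta\neq0$ is a high-dimensional effect. In fixed dimension the score of $\vartheta$ is orthogonal to every function of $(Z,y)$, and there is no gap.

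\section{Examples}\label{sec:ex}

\subsection{Linear Regression}
Let $y=\gamma Z+\sigma\varepsilon$ with standard normal $\varepsilon$ and unknown $\gamma,\sigma>0$. Put $\Delta=\sigma^2+\gamma^2(1-q)$. The equation $\Phi'(q)=0$ reads $\gamma^2(1-q)=\kappa q\Delta$. The two projected scores span a space containing $\chi$, so \eqref{eq:bound} holds with $a$ in this space. For $\sigma^2$ we find $\sE[a^2]=2\Delta^2\{1+2\kappa(1-q)\}$ and $\sE[a\chi]=-\gamma^2/q$. Hence
\[
\mV=2\sigma^4\,\frac{1+\kappa-2\kappa q}{(1-\kappa q)^2}.
\]
For $\kappa<1$ and $\gamma\to\infty$ this tends to $2\sigma^4/(1-\kappa)$, the asymptotic variance of the residual mean square on $n-p$ degrees of freedom. The errors-in-variables term alone would give $2\sigma^4/(1-\kappa)^2$.

\subsection{Logistic Regression}
Let $P=f_q(1\mid V)$, and let $P_\gamma,P_r$ be the partial derivatives of $f_r(1\mid V)$ at $r=q$. Write $[a,b]=\sE[ab/\{P(1-P)\}]$. The information for the signal strength is
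\[
[P_\gamma,P_\gamma]+\frac{[P_\gamma,P_r]^2}{\kappa/\{2(1-q)^2\}-[P_r,P_r]}.
\]
Its inverse is a local minimax lower bound for all estimators, including those of \citet{SC}, \citet{SLOE} and \citet{CLM}, and $\hat\theta$ attains it. Adding terms $\sum_l\delta_lh_l(z)$ to the log-odds gives a test of the logistic link that is optimal against these departures. Both results hold for all $\gamma,\kappa>0$, including where the MLE of $\bbeta$ does not exist.

\section{Proof Outline}\label{sec:outline}
By whitening and invariance, we may take $\bSigma=\bI_p$ and $\bbeta\sim\pi$. Let $\bbeta^1,\bbeta^2,\dots$ be independent draws from the posterior, called \textit{replicas}. Put
\[
R_{ab}=(\bbeta^a)^\top\bbeta^b,\qquad H^a=n^{-1/2}\sum_{i=1}^ns(\bX_i^\top\bbeta^a,y_i).
\]
Let $\kappa_j=(p-1)/j$. For $j/n$ near one, let $q_j$ be the stationary point near $q$ of \eqref{eq:Phi} with $\kappa_j$ in place of $\kappa$. By Assumption \ref{as:crit}, it is locally unique and Lipschitz in $\kappa_j$.

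\begin{theorem}\label{thm:master}
Under Assumptions \ref{as:smooth}--\ref{as:crit}, $\E(R_{12}-q_n)^2=O(1/n)$. Moreover, let $\sE s=0$ and $\sE s^2<\infty$. For each fixed $k$, $(H^1,\dots,H^k)$ converges in law to a centered Gaussian vector with variances $\sE s^2$ and covariances $I(s,s)$.
\end{theorem}

The ratio in Theorem \ref{thm:lan} is approximately the posterior mean of $\exp(H^1-\sE s^2/2)$, so LAN follows. The proof of Theorem \ref{thm:master} has three parts.
\begin{enumerate}
\item[(i)] \textit{Localization.} With overwhelming probability, no estimator has correlation with $\bbeta$ much above $\sqrt q$, since it would predict new responses better than the Bayes rule. One estimator nearly reaches $\sqrt q$ with overwhelming probability. Together these facts force $R_{12}\approx q$.
\item[(ii)] \textit{Linear equations.} We expand the effect of one observation to first order in $R_{ab}-q_n$. Integration by parts on the sphere then gives linear equations for the correlations of the overlaps with a test function.
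\item[(iii)] \textit{Solution.} The equations are triangular, with pivots $-2\Phi''(q)$ and $4D$. One test function gives the variance bound. Another gives a differential equation for the characteristic function of $(H^1,\dots,H^k)$.
\end{enumerate}

\section{Conclusion and Discussion}\label{sec:disc}
We have identified the limit experiment for the channel under proportional asymptotics. It is a Gaussian shift whose information requires only integrals in the scalar model, so efficiency in this regime can be measured against a computable bound.

The results have four limitations. (a) The covariates are Gaussian with known covariance. (b) Critical ratios and channels with $\sE[Z\mid y]=0$ are excluded. (c) Theorem \ref{thm:semi} gives suprema of parametric bounds, and we have not constructed one estimator that attains them over a nonparametric class. (d) For nonconcave $\ell$, we do not know whether the bounds are attainable in polynomial time.

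\appendix
\section{Proofs of the Results}
Throughout, $\bSigma=\bI_p$ and $\bbeta\sim\pi$. We keep $p=p(n)$ fixed and write $\mD_j$ for the first $j$ observations of an infinite sample. Given the data, $\bbeta$ is distributed as one more replica.

\subsection{The Scalar Model}
Put $\omega=\sqrt rV$ and regard $f_r$ as a function of $(\omega,y)$. A prime denotes $\partial_\omega$, except that $\ell'=\partial_z\ell$. Let $\Gamma=f_r'/f_r$. Under $\sE_r$, let $z^1,z^2,\dots$ be conditionally independent copies of $Z$ given $(V,y)$.

Call $\varphi(y,z^1,\dots,z^k)$ \textit{moderate} if it and each of its $z$-derivatives is bounded by an expression $C\exp(C\sum_a|z^a|)M(y)^C$. The operators
\[
\sD_a\varphi=\partial_{z^a}\varphi+\ell'(z^a,y)\varphi
\]
commute and preserve this class. For a function of one replica, differentiating under the integral gives $\sE_r[\sD_1\varphi\mid V,y]=\bar\varphi'+\Gamma\bar\varphi$. In particular, $\sD_11$ and $\sD_1^21$ have conditional means $\Gamma$ and $\Gamma'+\Gamma^2$. It also follows that $\Gamma$ and its derivatives have all moments, uniformly in $r$. For $a\ne b$ and $c\ne d$, conditional independence gives
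\begin{align}
\sE_r[\sD_c\sD_d\sD_a\sD_b1]&=\sE_r\big[(\Gamma^2+\Gamma'1_{a\in\{c,d\}})(\Gamma^2+\Gamma'1_{b\in\{c,d\}})\big],\label{eq:four}\\
\sE_r[\sD_c\sD_d\,s(z^a,y)]&=\sE_r[\bar s\Gamma^2]+\sE_r[\bar s'\Gamma]\,1_{a\in\{c,d\}}.\label{eq:two}
\end{align}
At fixed $\omega$ we have $\partial_rf_r=-f_r''/2$, while $\omega\sim\mN(0,r)$. Applying $\partial_r+\partial_\omega^2/2$ to $f_r\log f_r$ and to $f_r'^2/f_r$ yields
\begin{align}\label{eq:Psi}
2\Psi'(r)=\sE_r[\Gamma^2],\qquad 2\Psi''(r)=\sE_r[\Gamma'^2].
\end{align}
Differentiating the Gaussian kernel instead gives, for $r<1$,
\begin{align}\label{eq:Gamma}
\Gamma=\frac{\sE_r[Z-\omega\mid V,y]}{1-r},\qquad \Gamma'=\frac{\Var(Z\mid V,y)}{(1-r)^2}-\frac1{1-r}.
\end{align}
Hence $\Psi'(0)>0$ by Assumption \ref{as:info}, and $c\le\Psi'\le C$ on $[0,1]$.

\begin{proof}[Proof of Proposition \ref{prop:crit}]
Maximizers are interior because $\Phi'(0)>0$ and $\Phi(1-)=-\infty$. A point $r$ is stationary exactly when $\kappa=2\Psi'(r)(1-r)/r$. It is degenerate only if it is a critical point of the right side, so Sard's theorem excludes degeneracy for almost every $\kappa$. The maximum of $\Phi$ is convex in $\kappa$. Where it is differentiable, the maximizer is unique, because $r+\log(1-r)$ is strictly monotone.

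If $\ell$ is concave, then $\Gamma'\le0$ by Pr\'ekopa's theorem. Also $\sE_r\Gamma'=-\sE_r\Gamma^2$. At any stationary point, \eqref{eq:Gamma} therefore gives
\[
\sE_r[\Gamma'^2]\le\frac{\sE_r[\Gamma^2]}{1-r}=\frac{\kappa r}{(1-r)^2}<\frac{\kappa}{(1-r)^2}.
\]
Thus $\Phi''<0$ at every stationary point, and there is only one.
\end{proof}

\begin{lemma}\label{lem:const}
Let $\Phi'(q)=0$ and $\Phi''(q)<0$. Put $G=\sE[\Gamma^2]$, $A_1=\sE[\Gamma'^2]$, $A_2=\sE[\Gamma'\Gamma^2]$,
\[
A=\frac{\kappa}{(1-q)^2}-A_1,\qquad B=\frac{\kappa q}{(1-q)^2}+A_2.
\]
Then $G=\kappa q/(1-q)$, $A>0$, $B\ge0$ and $A+B=4D$. Moreover, $\sE[\bar s'\Gamma]=2\sE[\bar s\chi]$ for moderate $s$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:Psi} gives the value of $G$ and $A=-2\Phi''(q)$. By \eqref{eq:Gamma}, $B=\sE[\Gamma^2\{\Gamma'+1/(1-q)\}]\ge0$. Next, $2\chi=\omega\Gamma/q-\Gamma'-\Gamma^2$. Gaussian integration by parts gives $\sE[\omega a]/q=\sE[a'+\Gamma a]$, and hence $2\sE[a\chi]=\sE[a'\Gamma]$. Take $a=\bar s$ for the last claim. Taking $a=2\chi$ and integrating by parts again gives $4\sE[\chi^2]=G/q+A_1-A_2$. Therefore $A+B=2\kappa/(1-q)^2-4\sE[\chi^2]=4D$.
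\end{proof}

\subsection{Adding One Observation}
If a sequence $(x_c)_{c\ge1}$ equals $x_\infty$ for all $c>k$, define
\[
\ssum_cx_c=\sum_{c\le k}x_c-(k-1)x_\infty .
\]
This is a finite linear combination and does not depend on the choice of $k$. In $\ssum_{c\ne a}$ the term $c=a$ is replaced by zero. Thus
\begin{align}\label{eq:star}
\ssum_c1=1,\qquad\ssum_{c\ne a}1=0.
\end{align}

Fix $j$ and $r\in[0,1]$, where $r$ may depend on $\mD_j$. For $t\in[0,1]$, add to $\mD_j$ one observation $(\bX_0,V,y)$. Here $\bX_0,V,U$ are fresh standard Gaussians, $y\sim w(z_t(\bbeta,U),\cdot)$, and
\[
z_t(\bb,U)=\sqrt t\,\bb^\top\bX_0+\sqrt{1-t}\,(\sqrt r\,V+\sqrt{1-r}\,U).
\]
Let $\nu_t$ be the joint law of the observations and of posterior replicas $(\bbeta^a,U^a)$, and put $z^a=z_t(\bbeta^a,U^a)$. For bounded $F(\mD_j,\bbeta^1,\dots,\bbeta^k)$ and moderate $\varphi$,
\begin{align}\label{eq:nu}
\nu_t[F\varphi]=\E\int\frac{\langle F\varphi\prod_{a\le k}w(z^a,y)\rangle_j}{\langle w\rangle_j^{\,k-1}}\,\lambda(dy).
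\end{align}
Here $\langle\cdot\rangle_j$ averages each $\bbeta^a$ over the posterior given $\mD_j$ and each $U^a$ over $\mN(0,1)$, and $\langle w\rangle_j=\langle w(z^1,y)\rangle_j$.

The law $\nu_1$ is the original model with $j+1$ observations. For deterministic $r$, $\nu_0[F\varphi]=\nu_0[F]\,\sE_r\varphi$. Under every $\nu_t$, each pair $(z^a,y)$ has the law of $(Z,y)$. So all moments of a moderate function are bounded uniformly in $t$, $j$ and $p$. Put $\bar R_{cd}=R_{cd}-r$ for $c\ne d$, and $\bar R_{cc}=0$.

\begin{lemma}\label{lem:cavity}
We have
\begin{gather}
\frac{d}{dt}\nu_t[F\varphi]=\frac12\ssum_c\ssum_d\nu_t[F\bar R_{cd}\,\sD_c\sD_d\varphi],\label{eq:deriv}\\
\frac d{dt}\E\int\langle w\rangle_j\log\langle w\rangle_j\,d\lambda=\frac12\nu_t[\bar R_{12}\,\sD_1\sD_21].\label{eq:ent}
\end{gather}
If $F$ involves only two replicas, then $\nu_t|F|\le C(\nu_0|F|^5)^{1/5}$.
\end{lemma}
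\begin{proof}
Fix $y$, differentiate in $t$, and integrate by parts in $\bX_0$, $V$ and the $U^a$. This is legitimate because $w$ is bounded and all integrands grow at most exponentially in these variables. An ordered pair of derivatives on distinct replicas $c,d$ carries the factor $(R_{cd}-r)/2$. Two derivatives on one replica carry $\{1-r-(1-r)\}/2=0$. Derivatives of the denominator in \eqref{eq:nu} create new replicas. The resulting weights are $1$ for $c<d\le k$, then $-(k-1)$ for $c\le k$ and $d=k+1$, and $k(k-1)/2$ for $(c,d)=(k+1,k+2)$. These are the weights in \eqref{eq:deriv}. The same computation gives \eqref{eq:ent}. Both right sides are absolutely integrable in $y$, uniformly in $t$, so Fubini's theorem applies.

For the last claim, let $\mathbb Q$ draw $(\mD_j,\bbeta^1,\bbeta^2)$ from $\nu_0$, the Gaussian variables independently, and $y$ from $w(z^1,\cdot)$. Then $\rho=d\nu_t/d\mathbb Q=w(z^2,y)/\langle w\rangle_j$. Put $L=1+\sup_{|x-z|\le1}|\ell'(x,y)|$. Integrating over $|x-z|\le1/L$ shows that the marginal density $f_0$ of $y$ satisfies
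\[
w(z,y)/f_0(y)\le CLe^{(|z|+1)^2/2}.
\]
Hence $\nu_t[(w(z^2,y)/f_0)^{1/2}]\le C$. Also $\nu_t[f_0/\langle w\rangle_j]=1$. By Cauchy--Schwarz, $\mathbb Q[\rho^{5/4}]=\nu_t[\rho^{1/4}]\le C$. H\"older's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $\varphi$ be moderate with $|\varphi|=1$. Let $F=F_0\prod_{i\le j}\varphi(y_i,\bX_i^\top\bbeta^1,\dots,\bX_i^\top\bbeta^k)$, where $F_0$ is $1$ or $\bar R_{12}$. For $a\ne b$, put $\Theta_c=R_{bc}-R_{ab}R_{ac}$. Then
\begin{align}\label{eq:ibp}
\ssum_{c\ne a}\nu_1[F\Theta_c\,\sD_a\sD_c\varphi]=\kappa_{j+1}\,\nu_1[F\varphi R_{ab}]+O(1/j).
\end{align}
\end{lemma}
\begin{proof}
Enlarge $k$ so that $a,b\le k$. As a function of $\bbeta^a$, the field $\bu=\bbeta^b-R_{ab}\bbeta^a$ is tangent to the sphere and has divergence $-(p-1)R_{ab}$. Integrate by parts along $\bu$ and use the symmetry of the $j+1$ observations. This gives
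\[
(j+1)\,\nu_1[F\,(\bX_0^\top\bu)\,\sD_a\varphi]=(p-1)\,\nu_1[F\varphi R_{ab}]+O(1),
\]
where the last term comes from the derivative of $F_0$. Now integrate by parts in $\bX_0$ in \eqref{eq:nu}. Since $\bu^\top\bbeta^c=\Theta_c$ and $\Theta_a=0$, the expectation on the left becomes the starred sum in \eqref{eq:ibp}.
\end{proof}

\subsection{Localization of the Overlap}
An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $Y=O_*(a_n)$ if every $L^m$ norm of $Y$ is $O(a_n)$. In that case $|Y|\le n^\delta a_n$ w.o.p.\ for each $\delta>0$.

\begin{proposition}\label{prop:local}
For replicas drawn given $\mD_{n-1}$, we have $|R_{12}-q_n|\le Cn^{-0.01}$ w.o.p.
\end{proposition}
\begin{proof}
Let $\Lambda_j=\log\mL_j(w)$ and $\psi_j=\E[\Lambda_{j+1}-\Lambda_j]$. This is minus the conditional entropy of $y_{j+1}$ given $(\bX_{j+1},\mD_j)$. It is therefore nondecreasing in $j$ and lies in $[\Psi(0),\Psi(1)]$. Put
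\[
r_j=\Psi^{-1}(\psi_j),\qquad k=\lceil n^{0.9}\rceil,\qquad\epsilon=n^{-0.04}.
\]
Below, $N$ is any integer with $|N-n|\le4n^{0.95}$. An \textit{estimator} is a unit vector computed from $\mD_N$ and independent randomness.

\textbf{Step 1: $r_j\to q$ when $j/n\to1$.}
We use Theorem 1 of \citet{BKMMZ} for a Gaussian prior and discrete output. It states that if $\mathcal Y$ is finite, $\lambda$ is counting measure, $w$ is continuous in $z$, $\bbeta\sim\mN(\bm0,\bI_p/p)$ and $j/p\to\alpha>0$, then
\begin{align}\label{eq:rs}
-\frac1p\,\mathrm{Ent}(y_1,\dots,y_j\mid\bX_1,\dots,\bX_j)\to\max_{0\le r<1}\Big[\alpha\Psi(r)+\frac{r+\log(1-r)}2\Big],
\end{align}
where $\mathrm{Ent}$ is Shannon entropy. Normalizing $\bbeta$ changes each response with probability $o(1)$ under a maximal coupling. By Fano's inequality the entropy changes by $o(n)$, so \eqref{eq:rs} also holds for $\bbeta\sim\pi$.

For general $\mathcal Y$, subtract both sides from $\alpha\Psi(1)$. The claim then concerns the mutual informations $\mathrm{MI}(\bbeta;\by\mid\bX)$ and $\mathrm{MI}(Z;y\mid V)$. Replace $y$ by a finite quantization $\tilde y$, whose channel is continuous by Scheff\'e's lemma. By the chain rule, the two informations decrease by at most $j\delta$ and $\delta$, where $\delta=\mathrm{MI}(Z;y\mid\tilde y)$. Since $\mathrm{MI}(Z;y)<\infty$, $\delta$ can be made arbitrarily small.

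Thus $\E\Lambda_j/p$ converges to the right side of \eqref{eq:rs}. This limit is differentiable at $\alpha=1/\kappa$ with derivative $\Psi(q)$, because the maximizer is unique. Monotonicity of $\psi_j$ now gives the claim.

\textbf{Step 2: Concentration.}
Condition on $\bbeta$, and let $\Pi$ be a probability measure on $K$-tuples of unit vectors. We claim that
\[
Y=\log\int\prod_{i\le j}\prod_{a\le K}w(\bX_i^\top\bb^a,y_i)\,d\Pi\quad\text{satisfies}\quad Y-\E[Y\mid\bbeta]=O_*(K\sqrt j).
\]
Deleting observation $i$ changes $Y$ by $\log\int\prod_aw(\bX_i^\top\bb^a,y_i)\,d\Pi_{-i}$, where the probability measure $\Pi_{-i}$ is independent of that observation. This change lies between $\int\sum_a\ell(\bX_i^\top\bb^a,y_i)\,d\Pi_{-i}$ and $K\log\sup w$, so it is $O_*(K)$. Burkholder's inequality proves the claim. In both uses below, the conditional mean does not depend on $\bbeta$, by rotation invariance.

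\textbf{Step 3: Every estimator satisfies $\bu^\top\bbeta\le\sqrt{r_{N+k}}+\epsilon$ w.o.p.}
Given $\mD_N$ and the next $k$ covariates, the next $k$ responses have density $\exp(\Lambda_{N+k}-\Lambda_N)$. For each $r'$, the product $\prod_{i=N+1}^{N+k}f_{r'}(y_i\mid\bu^\top\bX_i)$ is another probability density. By Markov's inequality, w.o.p.
\[
\sum_{i=N+1}^{N+k}\log f_{r'}(y_i\mid\bu^\top\bX_i)\le\Lambda_{N+k}-\Lambda_N+\sqrt n\qquad\text{for all }r'\in n^{-1}\mathbb Z\cap[0,1].
\]
By Step 2, the right side is at most $k\psi_{N+k}+O_*(\sqrt n)$.

Suppose $\bu^\top\bbeta=\sqrt r\ge0$ and choose $|r'-r|\le1/n$. Given $(\mD_N,\bu,\bbeta)$, the terms on the left are i.i.d.\ and $O_*(1)$. Their mean is $\Psi(r)$ minus the average Kullback--Leibler divergence from $f_r$ to $f_{r'}$. With $Z'=\sqrt{r'}V+\sqrt{1-r'}U$, convexity bounds this divergence by $\sE_r[\ell(Z,y)-\ell(Z',y)]\le Cn^{-1/2}$. Hence $\Psi(r)\le\psi_{N+k}+n^{-0.3}$ w.o.p., which proves the step.

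\textbf{Step 4: Some estimator satisfies $\bu^\top\bbeta\ge\sqrt{r_{N-2k}}-C\epsilon$ w.o.p.}
Let $T(y)$ be the sign of $\sE[Z\mid y]$. Then $\E[T(y_i)\bX_i\mid\bbeta]=c_0\bbeta$ with $c_0>0$. Let $\bm m_j$ and $\bC_j$ be the posterior mean and covariance given $\mD_j$. Then
\[
\E\big[(\bm m_{j+1}-\bm m_j)^\top\bC_j\bX_{j+1}T(y_{j+1})\big]=c_0\,\E\|\bC_j\|_F^2.
\]
Cauchy--Schwarz gives $c_0^2\,\E\|\bC_j\|_F^2\le\E\|\bm m_{j+1}-\bm m_j\|^2$. These martingale increments sum to at most one. So some $j\in[N-2k,N-k]$ has $\E\|\bC_j\|_F^2\le C/k$. Fix this $j$ and let $Q=\|\bm m_j\|^2$. Then
\begin{align}\label{eq:rsq}
\E\langle(R_{12}-Q)^2\rangle_j=\E\big[\|\bC_j\|_F^2+2\bm m_j^\top\bC_j\bm m_j\big]\le Ck^{-1/2}.
\end{align}
Apply \eqref{eq:ent} with $r=Q$, Cauchy--Schwarz, and the last claim of Lemma \ref{lem:cavity}. This gives $|\psi_j-\E\Psi(Q)|\le Ck^{-1/20}=o(\epsilon)$. Consequently $Q\ge r_j-\epsilon$ with probability at least $c\epsilon$.

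Let $\bar{\bb}$ be the average of $K=\lceil1/\epsilon\rceil$ replicas given $\mD_j$. By \eqref{eq:rsq}, both $\bar{\bb}^\top\bbeta$ and $\|\bar{\bb}\|^2$ are within $2\epsilon$ of $Q$, except with probability $o(\epsilon)$. Therefore the event
\[
\mathcal A=\big\{\bar{\bb}^\top\bbeta/\|\bar{\bb}\|\ge\sqrt{r_j}-C\epsilon\big\}
\]
has probability at least $c\epsilon$. Its posterior mass $\langle1_{\mathcal A}\rangle_j$, with $\bbeta$ held fixed, thus exceeds $c\epsilon/2$ with probability at least $c\epsilon/2$. Apply Step 2 to $\pi^{\otimes K}$ and to $\pi^{\otimes K}$ conditioned on $\mathcal A$. It shows that $\log\langle1_{\mathcal A}\rangle_j$ is within $O_*(K\sqrt n)$ of a constant. It follows that $\langle1_{\mathcal A}\rangle_j\ge\exp(-n^{0.55})$ w.o.p.

Draw $\lceil\exp(n^{0.6})\rceil$ independent copies of $\bar{\bb}/\|\bar{\bb}\|$. W.o.p.\ at least one satisfies $\mathcal A$. Select the copy $\bu$ that maximizes $k^{-1}\sum_{i=N-k+1}^NT(y_i)\bX_i^\top\bu$. These observations were not used to build the list. For each copy, the average is within $\epsilon$ of $c_0\bu^\top\bbeta$, except with probability $2\exp(-ck\epsilon^2)$. Since $k\epsilon^2\ge n^{0.82}$, a union bound proves the step.

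\textbf{Step 5: The overlap.}
Put $\Delta_N=r_{N+k}-r_{N-2k}+\epsilon$. The estimator $\bu$ of Step 4 satisfies $|\bu^\top\bbeta^a-\sqrt{r_N}|\le C\Delta_N$ w.o.p.\ for replicas given $\mD_N$. Let $\bu'\perp\bu$ be a unit vector such that $\bbeta^2\in\mathrm{span}(\bu,\bu')$. Apply Step 3 to the two estimators
\[
(\bu\pm\sqrt{\Delta_N}\,\bu')/\sqrt{1+\Delta_N},
\]
with $\bbeta^1$ in the role of $\bbeta$. This gives $|\bu'^\top\bbeta^1|\le C\sqrt{\Delta_N}$. Hence
\begin{align}\label{eq:flat}
|R_{12}-r_N|\le C\sqrt{\Delta_N}\quad\text{w.o.p.}
\end{align}

\textbf{Step 6: The rate.}
Use the interpolation with $j=N$ and $r=r_N$. By Lemma \ref{lem:cavity}, \eqref{eq:flat} holds under every $\nu_t$. Lemma \ref{lem:ibp} with $F=\varphi=1$ and equation \eqref{eq:deriv} then give
\[
2(1-r_N)\Psi'(r_N)=\kappa_{N+1}r_N+O(\sqrt{\Delta_N}).
\]
Since $r_N\to q$ and $\Phi''(q)<0$, we obtain $|r_N-q_{N+1}|\le C\sqrt{\Delta_N}$.

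The sequence $r_j$ is monotone and bounded. So among $N=n\pm3ki$, $2\le i\le n^{0.05}$, there is an integer on each side of $n$ with $\Delta_N\le C\epsilon$. For these two integers, $|r_N-q_n|\le Cn^{-0.02}$. By monotonicity the same bound holds for all integers between them. In particular $\Delta_{n-1}\le Cn^{-0.02}$, and \eqref{eq:flat} with $N=n-1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:master}}
In this subsection, write $\kappa,q$ for $\kappa_n,q_n$ and evaluate all scalar quantities there. They converge to their limiting values. Lemma \ref{lem:const} applies, with $A$ bounded away from zero. Use the interpolation with $j=n-1$ and $r=q$, and set $v_n=\sup_t\nu_t[\bar R_{12}^2]$.

Assume first that $s$ and all its $z$-derivatives are bounded. Put $L_0=\sE[\bar s\Gamma^2]$ and $L_1=\sE[\bar s'\Gamma]$. We apply Lemma \ref{lem:ibp} in two cases.
\begin{itemize}
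\item Case 1: $F_0=\bar R_{12}$ and $\varphi=1$. Put $\eta=0$ and $\mE=n^{-1}+n^{-0.005}v_n$.
\item Case 2: $F_0=1$ and $\varphi=\exp\{\mathrm in^{-1/2}\sum_{a\le k}\eta_as(z^a,y)\}$, with $\eta$ in a bounded subset of $\R^k$. Put $\mE=n^{-0.9}$.
\end{itemize}
Case 1 will give $v_n=O(1/n)$, and we use this bound in Case 2. Set $\eta_a=0$ for $a>k$, and define
\begin{gather*}
\eta_\bullet=\sum_a\eta_a,\qquad\zeta=\mathrm in^{-1/2}\nu_0[F],\\
x_{ab}=\nu_0[F\bar R_{ab}],\qquad x_{a\bullet}=\ssum_bx_{ab},\qquad x_{\bullet\bullet}=\ssum_ax_{a\bullet}.
\end{gather*}

\textbf{Step 1: Expansion.}
By Proposition \ref{prop:local} and Lemma \ref{lem:cavity}, $|\bar R_{cd}|\le Cn^{-0.01}$ w.o.p.\ under each $\nu_t$. Any moderate $\Xi$ is $O_*(1)$. Thus, in both cases,
\begin{align}\label{eq:err}
\sup_t\nu_t|F\bar R_{cd}\bar R_{c'd'}\Xi|=O(\mE).
\end{align}
In Case 2 we also have $\sup_t\nu_t|\bar R_{cd}\Xi|=O(n^{-1/2})$. Let $\tilde F$ be $F$ or $F\Theta_e$ for some index $e$, and let $\phi$ be moderate. Applying \eqref{eq:deriv} twice gives
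\begin{align}\label{eq:taylor}
\nu_1[\tilde F\phi]=\nu_0[\tilde F]\,\sE\phi+\frac12\ssum_c\ssum_d\sE[\sD_c\sD_d\phi]\,\nu_0[\tilde F\bar R_{cd}]+O(\mE).
\end{align}
Since $\sE\varphi=1+O(1/n)$, applying \eqref{eq:deriv} once gives $\nu_1[F\varphi\bar R_{ab}]=x_{ab}+O(\mE)$.

For $a\neq c$, let $\varphi_{ac}=\sD_a\sD_c\varphi-G\varphi$. In Case 1, $\sE\varphi_{ac}=0$. In Case 2, $\varphi_{ac}$ differs from its Case 1 version by $n^{-1/2}$ times a moderate function with uniform constants. By \eqref{eq:two}, its mean is
\[
\sE\varphi_{ac}=\mathrm in^{-1/2}\{L_0\eta_\bullet+L_1(\eta_a+\eta_c)\}+O(1/n).
\]
For $c\ne a$, the factor $\Theta_c$ equals $(1-q)(q+1_{c=b})$ up to $O(|\bar R_{ab}|+|\bar R_{ac}|+|\bar R_{bc}|)$. Hence \eqref{eq:taylor} and \eqref{eq:four} give
\[
\nu_1[F\Theta_c\varphi_{ac}]=(1-q)(q+1_{c=b})\,e_{ac}+O(\mE),
\]
where
\[
e_{ac}=\zeta\{L_0\eta_\bullet+L_1(\eta_a+\eta_c)\}+A_1x_{ac}+A_2(x_{a\bullet}+x_{c\bullet})+\tfrac12\Var(\Gamma^2)\,x_{\bullet\bullet}.
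\]
By \eqref{eq:star},
\begin{align}\label{eq:row}
e_{a\bullet}:=\ssum_{c\ne a}e_{ac}=\zeta L_1(\eta_\bullet-\eta_a)+(A_1-A_2)x_{a\bullet}+A_2x_{\bullet\bullet}.
\end{align}

\textbf{Step 2: The linear equations.}
Subtract $G\ssum_c\nu_1[F\varphi\Theta_c]$ from both sides of \eqref{eq:ibp}. The left side becomes $(1-q)(e_{ab}+qe_{a\bullet})+O(\mE)$. For the right side, write $R_{ac}=q+(1-q)1_{a=c}+\bar R_{ac}$. Using \eqref{eq:star} and \eqref{eq:err}, we get
\[
\ssum_c\nu_1[F\varphi\Theta_c]=(1-q)\nu_1[F\varphi]-x_{ab}+x_{b\bullet}-qx_{a\bullet}+O(\mE).
\]
The terms in $\nu_1[F\varphi]$ cancel because $G(1-q)=\kappa q$. We obtain, for all $a\ne b$,
\begin{align}\label{eq:lin}
e_{ab}+qe_{a\bullet}=\frac{\kappa}{(1-q)^2}\,(x_{ab}-qx_{b\bullet}+q^2x_{a\bullet})+O(\mE).
\end{align}
By symmetry of the replicas beyond $k$, only finitely many of these equations are distinct.

Apply $\ssum_{b\ne a}$ to \eqref{eq:lin}. This gives $e_{a\bullet}=\kappa(1-q)^{-2}\{(1+q)x_{a\bullet}-qx_{\bullet\bullet}\}+O(\mE)$. Combining with \eqref{eq:row},
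\[
(A+B)x_{a\bullet}-Bx_{\bullet\bullet}=\zeta L_1(\eta_\bullet-\eta_a)+O(\mE).
\]
Now apply $\ssum_a$. Since $\ssum_a(\eta_\bullet-\eta_a)=0$, we get $Ax_{\bullet\bullet}=O(\mE)$. Therefore
\begin{align}\label{eq:sol}
x_{\bullet\bullet}=O(\mE),\qquad x_{a\bullet}=\frac{\zeta L_1(\eta_\bullet-\eta_a)}{4D}+O(\mE).
\end{align}

\textbf{Step 3: The variance of the overlap.}
In Case 1, \eqref{eq:sol} and \eqref{eq:lin} give $Ax_{12}=O(\mE)$, where $x_{12}=\nu_0[\bar R_{12}^2]$. By \eqref{eq:deriv} and \eqref{eq:err}, $v_n\le x_{12}+O(\mE)$. Thus $v_n\le C/n+Cn^{-0.005}v_n$, and $v_n=O(1/n)$.

\textbf{Step 4: The characteristic function.}
In Case 2, let $\Upsilon(\eta)=\nu_1[F\varphi]=\E\exp(\mathrm i\sum_a\eta_aH^a)$. By symmetry of the observations, $\partial_a\Upsilon=\mathrm i\sqrt n\,\nu_1[F\varphi\,s(z^a,y)]$. Equations \eqref{eq:taylor} and \eqref{eq:two} give
\[
\nu_1[F\varphi\,s(z^a,y)]=\zeta\{\eta_a\sE s^2+(\eta_\bullet-\eta_a)\sE\bar s^2\}+\tfrac12L_0x_{\bullet\bullet}+L_1x_{a\bullet}+O(\mE).
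\]
By \eqref{eq:deriv}, $\nu_0[F]=\Upsilon+O(n^{-1/2})$. By Lemma \ref{lem:const}, $\sE\bar s^2+L_1^2/(4D)=I(s,s)$. Substituting \eqref{eq:sol}, we find
\[
\partial_a\Upsilon=-\{\eta_a\sE s^2+(\eta_\bullet-\eta_a)I(s,s)\}\,\Upsilon+O(n^{-0.4}),
\]
uniformly for bounded $\eta$. Integrating along rays from $\Upsilon(0)=1$ gives the stated Gaussian limit.

Finally, the functions $s$ used so far are dense among centered square-integrable functions. The pairs $(\bX_i^\top\bbeta^a,y_i)$, $i\le n$, are i.i.d.\ copies of $(Z,y)$, so $\E(H^a)^2=\sE s^2$. The form $I$ is continuous in $L^2$. The limit therefore extends to all centered $s\in L^2$.\qed

\subsection{Proof of Theorem \ref{thm:lan}}
Lemma \ref{lem:const} gives $D>0$. Write $I=I(s,s)$, $S_n=S_n(s)=\langle H^1\rangle$ and $v=\sE s^2-I$. Theorem \ref{thm:master} shows that $v\ge0$ and that the limit of $(H^a)_a$ is $(\sqrt I\,\xi_0+\sqrt v\,\xi_a)_a$, with independent standard normal $\xi_a$. Moreover,
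\[
\E\Big(S_n-\frac1k\sum_{a\le k}H^a\Big)^2\le\frac{\sE s^2}k.
\]
Letting $n\to\infty$ and then $k\to\infty$ gives
\[
(S_n,\,H^1-S_n,\,H^2-S_n)\dconv(\sqrt I\,\xi_0,\,\sqrt v\,\xi_1,\,\sqrt v\,\xi_2).
\]
Hence $\E|\langle e^{\mathrm it(H^1-S_n)}\rangle-e^{-vt^2/2}|^2\to0$ for every $t$. The posterior law of $H^1-S_n$ thus converges to $\mN(0,v)$ in probability, in the bounded Lipschitz metric.

Let $\rho_n=\prod_i(w_n/w)(\bX_i^\top\bbeta^1,y_i)$, so that $\mL_n(w_n)/\mL_n(w)=\langle\rho_n\rangle$. The classical expansion for i.i.d.\ data \citep[Lemma 25.14]{vdV} gives $\log\rho_n=H^1-\sE s^2/2+o_p(1)$. Both $\rho_n$ and its limit in law have mean one, so $\rho_n$ is uniformly integrable. For fixed $K$, the map $x\mapsto e^x\wedge K$ is bounded and Lipschitz. Therefore
\[
\langle\rho_n\wedge K\rangle=\int\big(e^{S_n+x-\sE s^2/2}\wedge K\big)\,\mN(0,v)(dx)+o_p(1).
\]
Letting $K\to\infty$ gives $\langle\rho_n\rangle=e^{S_n-I/2}+o_p(1)$. Since $S_n$ is tight, we may take logarithms. Both $S_n$ and the ratio are invariant, so the conclusion holds for every deterministic $\bbeta$.\qed

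\subsection{Proof of Corollary \ref{cor:param}}
If $\bar s=0$, then for almost every $y$ the Gaussian convolution of $s(\cdot,y)w(\cdot,y)$ vanishes. Completeness of the normal location family gives $s=0$. Hence $\bJ$ is positive definite.

By Theorem \ref{thm:lan} and the linearity of $S_n$, the experiments with $\bbeta\sim\pi$ are LAN with information $\bJ$ and central sequence $S=(S_n(s_j))_j$. A supremum over $\bbeta$ dominates the average over $\pi$. So (a) follows from the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdVW}.

The LAN expansion holds along every bounded deterministic sequence $h_n$, as one sees by passing to subsequences. Because of the rounding, the tight sequence $\tilde h=\sqrt n(\tilde\theta-\theta_0)$ takes a bounded number of values in any bounded set. The expansion therefore holds at $\tilde h+h$ as well. It gives $\hat{\bJ}=\bJ+o_p(1)$ and $\hat S=S-\bJ\tilde h+o_p(1)$. Thus
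\[
\sqrt n(\hat\theta-\theta_0)=\bJ^{-1}S+o_p(1).
\]
Le Cam's third lemma and invariance prove (b) and the limit in (c).

For a competing test, the power averaged over $\pi$ converges along a subsequence to the power of a level-$\alpha$ test in the experiment $\mN(h,\bJ^{-1})$ \citep[Theorem 15.1]{vdV}. In that experiment the $\chi^2$ test is maximin by the Hunt--Stein theorem. This proves (c).\qed

\subsection{Proof of Theorem \ref{thm:semi}}
\textbf{Part (a).}
Let $\mathcal H$ be the space of square-integrable $a(V,y)$ with $\sE[a\mid V]=0$. It contains $\chi$ and every $\bar s$ with $s\in\mathcal T_0$. These $\bar s$ are dense in $\mathcal H$. Indeed, if $a\in\mathcal H$ is orthogonal to all of them, then $\sE[a\mid Z,y]$ depends only on $Z$. Now $V$ and $y$ are independent given $Z$, and $w>0$. So the Gaussian convolution of $a(\cdot,y)$ is the same for almost all $y$. By completeness, $a$ depends only on $V$, and hence $a=0$.

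We have $I(s,s)=\sE[\bar s\,\mathcal J\bar s]$ for the bounded positive operator $\mathcal J=\mathrm{Id}+\chi\otimes\chi/D$ on $\mathcal H$. By the definition of $D$,
\[
\mathcal J^{-1}=\mathrm{Id}-\frac{2(1-q)^2}\kappa\,\chi\otimes\chi.
\]
By the Riesz representation theorem, as in \citet{vdV91}, $\mV$ is finite exactly when $\dot\vartheta(s)=\sE[a\bar s]$ for some $a\in\mathcal H$. Cauchy--Schwarz then gives $\mV=\sE[a\,\mathcal J^{-1}a]$, which is \eqref{eq:bound}. A score attains the supremum only if $\bar s$ is proportional to $\mathcal J^{-1}a$. This argument applies to any closed span of projected scores that contains $\chi$.

\textbf{Part (b).}
Let $c=\sqrt{1-\vartheta^2}$. The enlarged channel has density $w(\vartheta x+cz',y)$ with respect to $\lambda\otimes\mN(0,1)$. It satisfies Assumption \ref{as:smooth} with envelope $M(y)e^{|x|}$. It satisfies Assumption \ref{as:info} because $\sE[Z'\mid y]=c\,\sE[Z\mid y]$. Joint perturbations of $\vartheta$ and of $w$ along $\mathcal T_0$ are differentiable in quadratic mean, and their scores add.

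In the scalar model of the enlarged channel, put
\[
Q=\vartheta^2+c^2r,\qquad V_1=\frac{\vartheta x+c\sqrt rV}{\sqrt Q},\qquad V_2=\frac{c\sqrt r\,x-\vartheta V}{\sqrt Q}.
\]
The density of $y$ given $(x,V)$ is $f_Q(y\mid V_1)$, and $V_2$ is independent of $(V_1,y)$. Let $\chi_Q$ and $\Gamma_Q$ be the functions $\chi$ and $\Gamma$ of the original channel at level $Q$, evaluated at $(V_1,y)$. Put $\xi=V_2\Gamma_Q$. Stationarity of $r$ gives $\sE\xi^2=\kappa/\varsigma^2$. Differentiating $\log f_Q(y\mid V_1)$ in $\vartheta$ and in $r$ gives the projected score of $\vartheta$ and the noise-level score of the enlarged channel:
\[
\bar s_\vartheta=2\vartheta(1-r)\chi_Q+\frac{\sqrt r}{c\sqrt Q}\,\xi,\qquad
\tilde\chi=c^2\chi_Q-\frac{c\vartheta}{2\sqrt{rQ}}\,\xi.
\]

By the density argument of part (a), the projected scores from $\mathcal T_0$ are dense among the functions of $(V_1,y)$ that are centered given $V_1$. That space contains $\chi_Q$ and is orthogonal to $\xi$. The full closed span thus contains $\xi$ and $\tilde\chi$, and $\dot\vartheta$ is represented by
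\[
a=\frac{c\sqrt Q\,\varsigma^2}{\kappa\sqrt r}\,\xi .
\]
We compute $\kappa\,\sE a^2=c^2\varsigma^2Q/r=c^2\varsigma^2+\vartheta^2\varsigma^4$ and $\sE[a\tilde\chi]=-c^2\vartheta/(2r)$. Formula \eqref{eq:bound} gives $\kappa\mV=c^2\varsigma^2+\vartheta^2\varsigma^4/2$.

With $w$ known, the only score is $s_\vartheta$. The two bounds agree exactly when $\bar s_\vartheta=\mathcal J^{-1}a/\mV$. This holds at $\vartheta=0$. In general, the coefficient of $\chi_Q$ in $\mathcal J^{-1}a/\mV$ is
\[
\vartheta(1-r)\,\frac{c^2\varsigma^2}{\kappa\mV},
\]
and the last fraction is at most one. The coefficient in $\bar s_\vartheta$ is $2\vartheta(1-r)$. Finally, $\chi_Q\ne0$, because $\sE[T(y)V_1\chi_Q]=\partial_Q(c_0\sqrt Q)>0$, with $T$ and $c_0$ as in the proof of Proposition \ref{prop:local}. Hence the inequality is strict when $\vartheta\neq0$.\qed

\begin{thebibliography}{99}
\bibitem[Barbier et al.(2019)]{BKMMZ} Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \textit{PNAS} 116, 5451--5460. arXiv:1708.03395.
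\bibitem[Bellec(2022)]{Bellec} Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
\bibitem[Bickel et al.(1993)]{BKRW} Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993). \textit{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Chen et al.(2024)]{CLM} Chen, X., L. Liu, and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\bibitem[Dicker(2014)]{Dicker} Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \textit{Biometrika} 101, 269--284.
\bibitem[Dicker and Erdogdu(2016)]{DE} Dicker, L. H. and M. A. Erdogdu (2016). Maximum likelihood for variance estimation in high-dimensional linear models. \textit{AISTATS}.
\bibitem[El Alaoui et al.(2017)]{EKJ} El Alaoui, A., F. Krzakala, and M. I. Jordan (2017). Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903.
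\bibitem[Klein and Spady(1993)]{KS} Klein, R. W. and R. H. Spady (1993). An efficient semiparametric estimator for binary response models. \textit{Econometrica} 61, 387--421.
\bibitem[Le Cam and Yang(1988)]{LY88} Le Cam, L. and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. \textit{Ann. Statist.} 16, 483--520.
\bibitem[Le Cam and Yang(2000)]{LY} Le Cam, L. and G. L. Yang (2000). \textit{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.
\bibitem[Louart(2026)]{Louart} Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.
\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms} 30, 307--358.
\bibitem[Lu(2026)]{Lu} Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
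\bibitem[Moreira(2009)]{Moreira} Moreira, M. J. (2009). A maximum likelihood method for the incidental parameter problem. \textit{Ann. Statist.} 37, 3660--3696.
\bibitem[Onatski et al.(2013)]{OMH} Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \textit{Ann. Statist.} 41, 1204--1231.
\bibitem[Pregibon(1980)]{Pregibon} Pregibon, D. (1980). Goodness of link tests for generalized linear models. \textit{Appl. Statist.} 29, 15--24.
\bibitem[Reeves and Pfister(2019)]{RP} Reeves, G. and H. D. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \textit{IEEE Trans. Inform. Theory} 65, 2252--2283.
\bibitem[Sawaya et al.(2024)]{SUI} Sawaya, K., Y. Uematsu, and M. Imaizumi (2024). High-dimensional single-index models: Link estimation and marginal inference. arXiv:2404.17812.
\bibitem[Stukel(1988)]{Stukel} Stukel, T. A. (1988). Generalized logistic models. \textit{J. Amer. Statist. Assoc.} 83, 426--431.
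\bibitem[Sur and Cand\`es(2019)]{SC} Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \textit{PNAS} 116, 14516--14525.
\bibitem[Talagrand(2011)]{Talagrand} Talagrand, M. (2011). \textit{Mean Field Models for Spin Glasses, Volume I}. Springer.
\bibitem[van der Vaart(1991)]{vdV91} van der Vaart, A. W. (1991). On differentiable functionals. \textit{Ann. Statist.} 19, 178--204.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{vdVW} van der Vaart, A. W. and J. A. Wellner (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Yadlowsky et al.(2021)]{SLOE} Yadlowsky, S., T. Yun, C. Y. McLean, and A. D'Amour (2021). SLOE: A faster method for statistical inference in high-dimensional logistic regression. \textit{NeurIPS}.
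\bibitem[Zhao et al.(2022)]{ZSC} Zhao, Q., P. Sur, and E. J. Cand\`es (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. \textit{Bernoulli} 28, 1835--1861.
\end{thebibliography}

\end{document}
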